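# Short Proofs for the Polyhedral DC Decomposition and the Reflection DCA of Abs-Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Griewank and Walther showed that a piecewise linear function in abs-linear form is the average of an explicitly given convex upper bound and concave lower bound, both affine on its signature polyhedra. We derive this theorem from a single estimate, which compares the abs-linear form with the affine form obtained by freezing its signs. The same estimate gives the max/min representation of the two bounds and their generalized gradients. We also give a proof without Lagrange multipliers of the convergence result for their reflection DCA. If the objective is bounded below and an iterate is kept whenever it already solves the inner problem, the method stops after finitely many steps. Its last iterate is a local minimizer provided the Linear Independence Kink Qualification (LIKQ) holds there. Without LIKQ, an admissible choice of signatures can make it stop at a point that is not Clarke stationary.

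**Keywords:** DC function; abs-linear form; DCA; LIKQ

## 1. Introduction and Notation

A function $f:\mathbb R^n\to\mathbb R$ is in *abs-linear form* if it is evaluated by

$$z=c+Zx+Mz+L|z|,\qquad f(x)=d+a^\top x+b^\top z, \tag{1}$$

where $z\in\mathbb R^s$ and $M,L\in\mathbb R^{s\times s}$ are strictly lower triangular. Moduli, signs and inequalities of vectors and matrices are understood componentwise. Forward substitution determines $z=z(x)$ uniquely as a continuous function of $x$. The sets

$$\mathcal P_\sigma=\{x:\operatorname{sgn}z(x)=\sigma\},\qquad \sigma\in\{-1,0,1\}^s,$$

are the signature polyhedra. We call $\sigma$ *definite* if it lies in $\{-1,1\}^s$. The *switching indices* are those of the nonzero columns of $L$, and they form a set $S$. The form (1) need not be reduced.

The main theorem of Griewank and Walther [1, Theorem 1] says that certain propagation rules turn (1) into a decomposition $f=\frac12(\check f+\hat f)$. Here $\check f\ge f$ is convex, $\hat f\le f$ is concave, and both are affine on every $\mathcal P_\sigma$. Their main application [1, Section 5 and Appendix A] is a variant of the DC algorithm (DCA) that reaches a local minimizer in finitely many steps, if $f$ is bounded below and LIKQ holds. We give simpler proofs of both results. The only nontrivial outside fact used in these proofs is that a feasible linear program that is bounded below attains its minimum.

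### Relation to Earlier Proofs

The usual way to decompose a composite piecewise linear function is to carry a pair of convex functions through the evaluation, using the identity $\max(g-h,0)=\max(g,h)-h$ or a variant of it. This is done in [1] and, for ReLU networks, in [2–4]. That induction is short, and it yields convexity. In [1], further arguments then supply the sign of the radius (a Neumann series), the max/min form (a representation theorem or a second induction), and the generalized gradients (set-valued chain rules).

We replace all of these arguments by one use of the triangle inequality, in Lemma 1. Its proof does not involve convexity. Freezing signs is a standard device [1,5,6], normally applied at points where the frozen signs are the true ones. Lemma 1 compares the frozen and the true form at *every* point, even for sign patterns that never occur. The closest statement we know is [4, Theorem 4.2], which compares true with relaxed activations of a ReLU network and expresses the convex parts as minima over a lifted polyhedron.

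The reflection test is proved in [1], following [7], by writing down the KKT conditions of a trunk problem and of its branch problems and comparing their multipliers. Pairs of complementary cones also appear, in dual form, in the $\mathcal Q$-stationarity of Benko and Gfrerer [8]. Our proof instead splits an arbitrary direction into two by solving one linear system. It develops the informal remark on edges in [1, Section 3]. A criterion along edges at regular vertices of ReLU networks is given in [5]. Our argument needs neither edges nor vertices.

Section 2 recalls the construction and introduces the frozen forms. Section 3 proves the inclusion theorem, and Section 4 treats the reflection DCA. Section 5 gives an example without LIKQ, and Section 6 summarizes. Appendix A recovers the multiplier test of [1].

## 2. Propagating Radii and Freezing Signs

The construction in [1] attaches a pair $(\check u,\hat u)=(u+\delta u,\,u-\delta u)$ to each intermediate quantity $u$. Affine functions of $x$ have radius $\delta u=0$. Pairs are added and scaled componentwise, and a negative factor interchanges the two components. Hence $\sum_j c_ju_j$ has radius $\sum_j|c_j|\,\delta u_j$. The modulus $|u|$ receives the pair

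$$\big(2\max(\check u,-\hat u),\ \hat u-\check u\big)=\big(2|u|+2\delta u,\ -2\delta u\big),$$

whose radius is $|u|+2\delta u$. Applied to the rows of (1), with $N=|M|+2|L|$, these rules read

$$\delta z=N\delta z+|L||z|,\qquad \delta f=|b|^\top\delta z,\qquad \check f=f+\delta f,\qquad \hat f=f-\delta f. \tag{2}$$

So far (2) is only a definition, and no property of $\check f$ or $\hat f$ is assumed.

For $\sigma\in[-1,1]^s$ put $\Sigma=\operatorname{diag}(\sigma)$. We *freeze* the signs by writing $\Sigma z$ for $|z|$ in (1) and (2):

$$z_\sigma=c+Zx+Mz_\sigma+L\Sigma z_\sigma,\qquad \delta z_\sigma=N\delta z_\sigma+|L|\Sigma z_\sigma. \tag{3}$$

These triangular linear systems have unique solutions, which are affine in $x$ on all of $\mathbb R^n$. The functions

$$f_\sigma=d+a^\top x+b^\top z_\sigma,\qquad \delta f_\sigma=|b|^\top\delta z_\sigma,\qquad \check f_\sigma=f_\sigma+\delta f_\sigma,\qquad \hat f_\sigma=f_\sigma-\delta f_\sigma$$

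are therefore affine too.

We say that $\sigma$ *fits* $x$ if $\sigma_iz_i(x)=|z_i(x)|$ for all $i\in S$. In that case $(z(x),\delta z(x))$ solves (3), so

$$\text{if $\sigma$ fits $x$, all frozen quantities equal the true ones at $x$.} \tag{4}$$

Every point is fitted by at least one definite signature.

## 3. Comparing the True and the Frozen Form

Freezing changes the value by no more than it lowers the radius.

**Lemma 1** (Comparison estimate). *For every $\sigma\in[-1,1]^s$, we have on all of $\mathbb R^n$*

$$|f-f_\sigma|\le\delta f-\delta f_\sigma. \tag{5}$$

**Proof.** Fix $x$ and put $e=z-z_\sigma$, $r=\delta z-\delta z_\sigma$ and $w=|z|-\Sigma z_\sigma$. Subtracting (3) from (1) and (2) gives

$$e=Me+Lw,\qquad r=Nr+|L|w.$$

Since $|z|\ge\Sigma z$, we have $w\ge\Sigma e\ge-|e|$, and so $|w|\le w+2|e|$. Hence

$$|e|\le|M||e|+|L||w|\le N|e|+|L|w.$$

Thus $v=r-|e|$ satisfies $v\ge Nv\ge\dots\ge N^sv=0$, because $N$ is nonnegative and strictly lower triangular. It follows that $|f-f_\sigma|=|b^\top e|\le|b|^\top r=\delta f-\delta f_\sigma$. ∎

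**Theorem 1** (Convex/concave inclusion). *For every $f$ in abs-linear form, the functions defined by (2) satisfy*

$$\check f=\max_{\sigma\in\{-1,1\}^s}\check f_\sigma,\qquad \hat f=\min_{\sigma\in\{-1,1\}^s}\hat f_\sigma. \tag{6}$$

*In particular, $\check f$ is convex and $\hat f$ is concave. Moreover,*

$$\hat f\le f=\tfrac12(\check f+\hat f)\le\check f,$$

*and $f$, $\check f$, $\hat f$ are affine on every $\mathcal P_\sigma$.*

**Proof.** Estimate (5) says precisely that

$$\check f_\sigma\le\check f\qquad\text{and}\qquad\hat f\le\hat f_\sigma. \tag{7}$$

By (4), both are equalities at $x$ for a definite $\sigma$ that fits $x$. This proves (6). For $\sigma=0$, system (3) gives $\delta z_\sigma=0$, so (5) yields $\delta f\ge0$, which is the inclusion. Finally, $\sigma$ fits every point of $\mathcal P_\sigma$, so on that set the three functions equal the affine functions $f_\sigma$, $\check f_\sigma$, $\hat f_\sigma$. ∎

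This completes the proof of the main theorem of [1]. Formula (6) also gives the max/min representation of its Corollaries 2 and 3, with at most $2^s$ explicit affine terms in each part. The generalized gradients require no additional work.

**Corollary 1** (Supporting gradients). *If $\sigma\in[-1,1]^s$ fits $x$, then $\nabla\check f_\sigma$ is a subgradient of $\check f$ at $x$, and $\nabla\hat f_\sigma$ is a supergradient of $\hat f$ at $x$. With $\beta^\top=|b|^\top(I-N)^{-1}|L|$, they are the transposes of*

$$a^\top+(b^\top\pm\beta^\top\Sigma)(I-M-L\Sigma)^{-1}Z,$$

*where the upper sign belongs to $\check f_\sigma$.*

**Proof.** The affine bounds in (7) are exact at $x$ by (4). The formula results from solving (3). ∎

These are the gradients of [1, Corollary 1], and they can be computed by back substitution.

## 4. Minimizing by the Reflection DCA

For a definite signature $\sigma$, consider the convex function

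$$U_\sigma=\tfrac12(\check f+\hat f_\sigma).$$

Up to an additive constant, $2U_\sigma$ is the inner DCA objective $\check f(x)+\nabla\hat f_\sigma^\top x$. By (7) and (4),

$$U_\sigma\ge f,\quad\text{with equality at every point that $\sigma$ fits.} \tag{8}$$

If $\sigma$ fits $x$, its *reflection* $\tilde\sigma$ at $x$ is obtained by reversing $\sigma_i$ whenever $z_i(x)=0$. The reflection also fits $x$.

**Algorithm 1** (Reflection DCA [1]). Start from any $x\in\mathbb R^n$.

1. Choose any definite $\sigma$ that fits $x$.
2. If $x$ does not minimize $U_\sigma$, move to any minimizer of $U_\sigma$ and return to Step 1.
3. Let $\tilde\sigma$ be the reflection of $\sigma$ at $x$. If $x$ does not minimize $U_{\tilde\sigma}$, move to any minimizer of $U_{\tilde\sigma}$ and return to Step 1.
4. Stop.

We have built in the convention that an iterate is kept when it already solves the inner problem. The convergence argument in [1, Section 5] makes the same assumption.

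### 4.1. Splitting a Direction at a Kink

Fix a point $\mathring x$. Let $\alpha=\{i\in S:z_i(\mathring x)=0\}$, and let $P$ be the matrix that selects the components in $\alpha$ in their natural order. Put

$$\mathring\Sigma=\operatorname{diag}(\operatorname{sgn}z(\mathring x)),\qquad T=(I-M-L\mathring\Sigma)^{-1},\qquad A=PTZ.$$

As in [1,7], *LIKQ holds at $\mathring x$* if $A$ has full row rank.

**Lemma 2** (Two signatures suffice). *Assume LIKQ at $\mathring x$. Let $\sigma$ be a definite signature that fits $\mathring x$, with reflection $\tilde\sigma$. If $f(x)\ge f(\mathring x)$ at all points $x$ fitted by $\sigma$ or by $\tilde\sigma$, then $\mathring x$ is a local minimizer of $f$.*

**Proof.** Near $\mathring x$ the nonzero components of $z(\mathring x)$ keep their signs. There we have $L|z|=L\mathring\Sigma z+LP^\top|Pz|$, and hence $z=T(c+Zx+LP^\top|Pz|)$. Subtract the same equation at $\mathring x$, where $Pz=0$. For small $h$, the quantities $t=Pz(\mathring x+h)$ and $\varphi=f(\mathring x+h)-f(\mathring x)$ then satisfy

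$$t=Ah+B|t|,\qquad \varphi=g^\top h+q^\top|t|, \tag{9}$$

where $B=PTLP^\top$, $g^\top=a^\top+b^\top TZ$ and $q^\top=b^\top TLP^\top$.

Since $B$ is strictly lower triangular, (9) defines $t(h)$ and $\varphi(h)$ uniquely for all $h\in\mathbb R^n$, and both are positively homogeneous. Put $\Gamma=P\Sigma P^\top$. For small $h$, the point $\mathring x+h$ is fitted by $\sigma$ if $\Gamma t(h)\ge0$, and by $\tilde\sigma$ if $\Gamma t(h)\le0$. By the hypothesis and homogeneity, $\varphi(h)\ge0$ for every $h$ of either kind.

Now let $h$ be arbitrary. Sort the components of $t=t(h)$ into two vectors with disjoint supports, so that

$$t=t'+t'',\qquad |t|=|t'|+|t''|,\qquad \Gamma t'\ge0\ge\Gamma t''.$$

By LIKQ there is an $h'$ with $Ah'=t'-B|t'|$. Then $h''=h-h'$ satisfies $Ah''=t''-B|t''|$. Uniqueness in (9) gives $t(h')=t'$ and $t(h'')=t''$. Therefore

$$\varphi(h)=\varphi(h')+\varphi(h'')\ge0.\qquad∎$$

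**Corollary 2** (Reflection test). *Assume LIKQ at $\mathring x$, and let $\sigma$ be a definite signature that fits $\mathring x$. Then $\mathring x$ is a local minimizer of $f$ if and only if it minimizes both $U_\sigma$ and $U_{\tilde\sigma}$.*

**Proof.** If $\mathring x$ minimizes both functions, then (8) gives the hypothesis of Lemma 2. Conversely, by (8) a local minimizer $\mathring x$ of $f$ is a local minimizer of both convex functions, and hence a global one. ∎

### 4.2. Counting the Moves

Finite termination of DCA on polyhedral problems is classical [9]. The following count uses the same idea.

**Theorem 2** (Finite convergence). *Let $f$ be in abs-linear form and bounded below. Then Algorithm 1 is well defined and stops after at most $2^s$ moves. If LIKQ holds at the final point, that point is a local minimizer of $f$.*

**Proof.** By (6) and (8), each $U_\tau$ is a maximum of finitely many affine functions and is bounded below. It therefore attains its minimum $m_\tau$. A move from $x$ to $x^+$ uses a signature $\tau$ that fits $x$, so

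$$f(x^+)\le U_\tau(x^+)=m_\tau<U_\tau(x)=f(x).$$

Thus $f$ decreases at every move, and a move with $\tau$ takes its value from above $m_\tau$ to at most $m_\tau$. This can happen only once for each of the $2^s$ definite signatures. The last assertion follows from Corollary 2. ∎

## 5. An Example without LIKQ

It is conjectured in [1, Sections 5 and 7] that without LIKQ the algorithm still ends at a Clarke stationary point. This fails when the choice in Step 1 is unrestricted. On $\mathbb R^2$ consider

$$f(x)=\tfrac32|x_2+1|+\sum_{j=-2}^{2}(-1)^j|x_2+jx_1|.$$

Take the six affine arguments as $z_1,\dots,z_6$, and let $z_7=f$. With $\rho=\max(2|x_1|,|x_2|)$, the rules (2) give

$$\tfrac12\check f=\tfrac32|x_2+1|+|x_2|+2\rho,\qquad \tfrac12\hat f=-|x_2+x_1|-|x_2-x_1|\ge-2\rho.$$

In particular $f\ge0$.

Let $\sigma$ be the signature of the starting point $(2,1)$. It is definite and also fits the origin. Let $\tilde\sigma$ be its reflection at the origin. Then $\frac12\hat f_\sigma=-2x_1$ and $\frac12\hat f_{\tilde\sigma}=2x_1$, so $U_\sigma$ and $U_{\tilde\sigma}$ are both at least

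$$\tfrac32-\tfrac12|x_2|+2\rho-2|x_1|\ \ge\ \tfrac32+\tfrac12\rho.$$

Both take the value $\frac32$ at the origin, which is therefore their unique minimizer. The algorithm moves to the origin and, if it keeps $\sigma$, stops there.

However, near the origin and off the kinks,

$$\frac{\partial f}{\partial x_2}=\tfrac32+\sum_{j=-2}^2(-1)^j\operatorname{sgn}(x_2+jx_1)\ \ge\ \tfrac12,$$

because the five signs are monotone in $j$ and their alternating sum is thus $\pm1$. The Clarke differential is the convex hull of the limits of these gradients, so it does not contain $0$.

## 6. Summary, Conclusions and Outlook

- For every abs-linear form, the single estimate (5) gives the convex/concave inclusion, the max/min representation and supporting gradients.
- Under LIKQ, every direction splits into two, one for a signature and one for its reflection, and their increments of $f$ add up. This proves the reflection test without duality.
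- For objectives that are bounded below, Algorithm 1 makes at most $2^s$ moves. It ends at a local minimizer if LIKQ holds at the final point. Without LIKQ, that point need not be Clarke stationary.

The decomposition, the algorithm and its convergence under LIKQ are due to Griewank and Walther. Our contributions are the proofs and the example. We leave open whether an inexpensive rule for choosing $\sigma$ guarantees Clarke stationarity without LIKQ.

## Appendix A. Recovering the Multiplier Test

The explicit optimality test of [1, Proposition A1] was not needed above, but it can be read off from (9).

**Proposition A1** (Tangential stationarity and normal growth). *Assume LIKQ at $\mathring x$. Then $\mathring x$ is a local minimizer of $f$ if and only if some vector $\mu$ satisfies $g=A^\top\mu$ and $|\mu|\le q-B^\top\mu$.*

**Proof.** By homogeneity, local minimality means $\varphi\ge0$. On the kernel of $A$ we have $t(h)=0$ and $\varphi(h)=g^\top h$, so $g=A^\top\mu$ is necessary. Given this equation, (9) yields

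$$\varphi=\mu^\top t+(q-B^\top\mu)^\top|t|.$$

By LIKQ, $t(h)$ ranges over all of $\mathbb R^{|\alpha|}$. Hence $\varphi\ge0$ exactly when $|\mu|\le q-B^\top\mu$. ∎

The multiplier used in [1, Proposition A1] is $\lambda=b-P^\top\mu$.
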